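# A Complexity Dichotomy for Distributed Resource Reallocation with Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed resource reallocation algorithm (DRRA) keeps every iterate feasible by letting random neighborhoods reoptimize their own resources, with a barrier on the local constraints. We determine what the barrier costs. With $m$ coupling constraints there are exactly two regimes. If every $m+1$ nodes lie in a common closed neighborhood, DRRA converges linearly with any fixed barrier or with none. We find its exact worst-case contraction factor, which does not depend on the costs or the constraint data. On every other connected graph, accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ iterations. The logarithmic barrier attains this order, and no prescribed sequence of barriers improves it, even for linear programs. On these graphs, logarithmic barrier weights that decrease to zero give exact convergence on all problems if and only if they are not summable.

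## I. Introduction

This paper determines the worst-case iteration complexity of the algorithm DRRA of Wu, Magnússon and Johansson [1]. In DRRA, randomly selected neighborhoods pool their resources and redistribute them optimally, so the allocation is feasible whenever the algorithm stops. Local constraints enter through a barrier, whose weight $c$ must be small for the result to be accurate. The analysis in [1] is asymptotic, and in its experiments the error curves for $c=10^{-3}$ and $c=10^{-7}$ coincide. This raises a question: *on which networks is a small barrier weight free of cost, and what does it cost on the others?*

The closest work is [2], which studies a deterministic relative of DRRA with the inverse barrier. It proves complexities $O(\epsilon^{-5})$ for convex costs and $O(\epsilon^{-4}\log\frac1\epsilon)$ for strongly convex costs. Among random block methods, [3] requires smooth costs and has no local constraints. The method in [4] updates $m+1$ blocks at a time and has a sublinear rate when the nonsmooth terms separate over scalar coordinates. Greedy augmentation for separable convex objectives gives geometric decrease [5], but its sign-compatible decompositions do not apply to general convex costs of vector variables.

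In economics, it is classical that coalitions of about as many traders as there are goods suffice to certify optimality [6]–[8]. We take from that literature the idea of applying Helly's theorem to prices, and we make it quantitative.

We show that a single number $q$ decides the question. It is the least probability, over sets of at most $m+1$ nodes, that one selected neighborhood contains the set. *The worst-case expected contraction factor of DRRA is exactly $1-q$. When $q=0$, the best barrier leaves a worst-case error of order $1/\sqrt K$ after $K$ iterations.* For strongly convex costs we also obtain $O(\epsilon^{-1}\log\frac1\epsilon)$ iterations on every connected graph. Our lower bounds concern DRRA, and not feasible methods built on other principles, such as [9].

Section II states the problem and Section III recalls the algorithm. Section IV contains the results, Section V evaluates $q$ on several networks, and Section VI concludes.

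### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, and $a_+=\max\{a,0\}$. Each of the $m\ge1$ coupling rows is either an inequality or an equality. For $a,a'\in\mathbb R^m$, the relation $a\preceq a'$ means $\le$ in the inequality rows and $=$ in the others. The cone $\Lambda\subseteq\mathbb R^m$ consists of the vectors that are non-negative in the inequality rows.

## II. Problem Formulation and Transformation

This section defines the problem class and the admissible barriers.

### A. Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The closed neighborhood $\bar{\mathcal N}_i$ consists of $i$ and its neighbors. The problem is

$$
\begin{aligned}
\underset{x_i\in\mathbb R^{d_i},\ i\in\mathcal V}{\text{minimize}}\quad& f(x)=\sum_{i}f_i(x_i)\\
\text{subject to}\quad&\sum_iA_ix_i\preceq b,\\
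&g_i^j(x_i)\le0,\qquad i\in\mathcal V,\ j=1,\dots,\nu_i .
\end{aligned}\tag{1}
$$

Its feasible set is $\mathcal X$ and its optimal value is $f^\star$. We keep the hypotheses of [1].

**Assumption 1.**

- (a) Each $g_i^j$ is convex and twice continuously differentiable. So is each $f_i$ on the local constraint set of node $i$.
- (b) A starting pair $(\hat x,y^0)$ is given, with $g_i^j(\hat x_i)<0$, $A_i\hat x_i\preceq y_i^0$ and $\sum_iy_i^0=b$.
- (c) $\mathcal X$ is compact.
- (d) Each $A_i$ has rank $m$.

Fix $\mathcal G$ and $m$. For $M\ge1$, let $\mathcal P(M)$ be the class of such problems, with any number of inequality rows, in which $g_i^j(\hat x_i)\le-1/M$ and the following are at most $M$:

- the number $\sum_i\nu_i$ of local constraints and the diameter of $\mathcal X$;
- all $\|A_i\|$ and $\|A_i^\dagger\|$;
- the norms on $\mathcal X$ of the gradients and Hessians of $f$ and of all $g_i^j$.

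Every problem satisfying Assumption 1 belongs to some $\mathcal P(M)$.

### B. Problem Transformation Using Barrier Functions

A *barrier* is a decreasing, strictly convex, continuously differentiable function $\beta:(0,\infty)\to\mathbb R$ with $\beta(s)\to\infty$ as $s\downarrow0$. The weight is part of $\beta$, so the two barriers proposed in [1] are $-c\log s$ and $c/s$. Define

$$F_i(x_i)=f_i(x_i)+\sum_j\beta\big(-g_i^j(x_i)\big),$$

with $F_i=+\infty$ unless all $g_i^j(x_i)<0$. *Without a barrier*, $F_i$ equals $f_i$ on the local constraint set and $+\infty$ elsewhere. In both cases $F_i$ is closed and convex. Let $F=\sum_iF_i$ and $F^\star=\min_{\mathcal X}F$.

### C. Motivating Example

Consider the following dispatch problem on a path of four nodes [2, Example 2]. The constraints are $\sum_ix_i=1$ and $x_i\in[0,1]$. The costs are $\frac12(x_i-1)^2$ at the two ends and $\frac12x_i^2$ in the middle. No neighborhood can improve $(0,0,0,1)$, although the optimum is $(\frac12,0,0,\frac12)$.

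A barrier keeps a little of the resource at the middle nodes, which lets them act as relays. We will see that relaying can be slow for every barrier. If the two ends are joined by an edge, however, DRRA with the voting rule of [1] at least halves the expected error at each iteration, without any barrier.

## III. Algorithm

This section recalls DRRA, allowing the barrier to change over time.

### A. DRRA with a Sequence of Barriers

A *state* is a pair $(x,y)$ with $F(x)<\infty$, $A_ix_i\preceq y_i$ for all $i$, and $\sum_iy_i=b$. In particular, $x\in\mathcal X$. To *update* a set $S\subseteq\mathcal V$, replace $(x_j)_{j\in S}$ by a solution of

$$\text{minimize}\ \sum_{j\in S}F_j(x_j')\quad\text{subject to}\ \sum_{j\in S}A_jx_j'\preceq\sum_{j\in S}y_j,\tag{2}$$

and replace each $y_j$, $j\in S$, by $A_jx_j'+\frac1{|S|}\sum_{\ell\in S}(y_\ell-A_\ell x_\ell')$. The result is again a state.

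The current point is feasible for (2). Every feasible point of finite cost extends, by the current values outside $S$, to a point of $\mathcal X$. Hence the optimal set of (2) is non-empty and compact. Let $R(S)\ge0$ be the decrease of $F$ produced by updating $S$. Note that $R(\mathcal V)=F(x)-F^\star$.

**Algorithm 1 (DRRA [1], with barriers $\beta_0,\beta_1,\dots$).**

1. From $(\hat x,y^0)$, update every singleton using $\beta_0$. This gives $(x^0,y^0)$.
2. At iteration $k\ge0$, select a set $U_k$ of nodes whose closed neighborhoods are pairwise disjoint. Update $\bar{\mathcal N}_i$ for each $i\in U_k$ using $\beta_k$. This gives $(x^{k+1},y^{k+1})$.

### B. The Update Sets

**Assumption 2.** The $U_k$ are independent and identically distributed, their law does not depend on the problem data, and $p_i:=\Pr(i\in U_k)\ge p>0$ for all $i$.

The voting rule of [1] satisfies this assumption. Define

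$$q=\min_{T\subseteq\mathcal V,\ 1\le|T|\le m+1}\ \ \sum_{i:\,T\subseteq\bar{\mathcal N}_i}p_i .\tag{3}$$

Selected neighborhoods are disjoint, so the sum is the probability that one of them contains $T$. Thus $q\ge p$ if every set of at most $m+1$ nodes lies in a closed neighborhood, and $q=0$ otherwise.

## IV. Convergence Analysis

Assumptions 1 and 2 hold throughout. The letter $C$ denotes positive constants that depend only on $n$, $p$ and $M$.

### A. Main Results

The worst-case error of DRRA under the best choice of barriers is

$$\operatorname{Err}(K)=\inf_{\beta_0,\dots,\beta_{K-1}}\ \sup_{\mathcal P(M)}\ \mathbb E\big[f(x^K)-f^\star\big].$$

Both the shape and the weight of the barrier may vary arbitrarily with the iteration.

**Theorem 1.** For $M\ge8nm$ and $K\ge1$,

$$\frac{(1-q)^K}{16\sqrt K}\ \le\ \operatorname{Err}(K)\ \le\ C\min\Big\{(1-q)^K,\ \frac1{\sqrt K}\Big\}.$$

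Hence accuracy $\epsilon$ takes $O(\log\frac1\epsilon)$ iterations if $q>0$, and $\Theta(\epsilon^{-2})$ iterations if $q=0$.

The next two theorems describe the regimes more precisely.

**Theorem 2.** With any fixed barrier, or without a barrier,

$$\mathbb E\big[F(x^k)-F^\star\big]\le(1-q)^k\big(F(x^0)-F^\star\big).\tag{4}$$

For every graph, $m$, selection law, choice of barrier and $k$, no smaller factor is valid for all problems.

The proof of (4) uses only that the $F_i$ are closed and convex and that the feasible domain is bounded. It needs no smoothness, strong convexity or rank condition.

**Theorem 3.** Let $\beta_k(s)=-c_k\log s$.

- (i) If $c_k\equiv c\in(0,1]$, then on $\mathcal P(M)$, for $k\ge1$,
$$\mathbb E[f(x^k)-f^\star]\le C\Big(c+\frac1{ck}\Big).$$
If $f$ is $\mu$-strongly convex on $\mathcal X$ with $\mu\in(0,1]$, then $1/(ck)$ can be replaced by $e^{-\mu ck/C}$.
- (ii) If $c_k=(k+1)^{-1/2}$, then on $\mathcal P(M)$, $\mathbb E[f(x^k)-f^\star]\le C/\sqrt{k+1}$ for all $k$.
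- (iii) If $q=0$, then for each $K\ge1$ there is a linear program in $\mathcal P(8nm)$ on which $f(x^K)-f^\star\ge1/(8\sqrt K)$ for all non-increasing positive weights and all sequences of update sets.

By (iii), the slow regime persists even if $c$ is tuned to the instance and the neighborhoods are selected greedily. Finally, the barrier weight obeys the familiar condition on the step sizes of a subgradient method.

**Theorem 4.** Let $\beta_k(s)=-c_k\log s$, where $1\ge c_0\ge c_1\ge\cdots>0$ and $c_k\to0$. Then $f(x^k)\to f^\star$ with probability 1 on every problem if and only if $q>0$ or $\sum_kc_k=\infty$.

*Proof of Theorems 1–4:* See Section IV-B.

### B. Proof of Theorems 1–4

Since the selected neighborhoods are disjoint,

$$\mathbb E\big[F(x^k)-F(x^{k+1})\mid x^k,y^k\big]=\sum_ip_iR(\bar{\mathcal N}_i),\tag{5}$$

where $F$ and $R$ are formed with $\beta_k$. We bound the right-hand side from below in two ways. The first is free of problem constants.

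**Lemma 1.** At every state, $\sum_ip_iR(\bar{\mathcal N}_i)\ge q\,R(\mathcal V)$.

*Proof:* See Appendix A.

The second holds on every graph. For the logarithmic barrier with weight $c$, write $\Delta_c(x)=F(x)-F^\star$, and let $x_c$ minimize $F$ over $\mathcal X$.

**Lemma 2.** There is $\kappa>0$, depending only on $n$ and $M$, such that for every problem in $\mathcal P(M)$, every $c\in(0,1]$ and every state with $\Delta:=\Delta_c(x)>0$,

$$\sum_iR(\bar{\mathcal N}_i)\ge\kappa c\,\min\Big\{1,\ \Delta,\ \frac{\Delta^2}{\|x-x_c\|^2}\Big\}.$$

*Proof:* See Appendix B.

**Lemma 3.** On $\mathcal P(M)$, for $0<c'\le c\le1$ and every state,

- (i) $f(x)-f^\star\le2\Delta_c(x)+2Mc$;
- (ii) $\Delta_{c'}(x)\le\frac{c'}c\Delta_c(x)+\big(1-\frac{c'}c\big)\big(f(x)-f^\star\big)$;
- (iii) $\Delta_c(\hat x)\le2M^4$.

*Proof:* See Appendix C.

For the lower bounds, fix a set $T$ attaining the minimum in (3). Enlarging $T$ cannot increase the sum, so we may assume $|T|\ge2$. Call $U_0,\dots,U_{K-1}$ *avoiding* if no selected neighborhood contains $T$. This event has probability $(1-q)^K$. If $q=0$, every sequence is avoiding.

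**Lemma 4.** Fix $k$ and a barrier, or no barrier. The supremum of $\mathbb E[F(x^k)-F^\star]/(F(x^0)-F^\star)$ over all problems with $F(x^0)>F^\star$ is at least $(1-q)^k$.

*Proof:* See Appendix D.

**Lemma 5.** For $\eta\in(0,\frac12]$ and $\theta\in[2,3]$ there are linear programs $P^\pm(\eta,\theta)\in\mathcal P(8nm)$, with optimal value $0$, such that the following hold for every $K\ge1$.

- (i) Suppose $\eta^2K\le1$. For any barriers $\beta_0,\dots,\beta_{K-1}$ there is a $\theta$ such that, for every avoiding sequence, the values $f(x^K)$ on $P^+(\eta,\theta)$ and $P^-(\eta,\theta)$ sum to at least $\eta/4$.
- (ii) Suppose the barriers are logarithmic, with non-increasing weights satisfying $\eta\sum_{k<K}\min\{\eta,c_k\}\le1$. Then $f(x^K)\ge\eta/4$ on $P^+(\eta,2)$ for every avoiding sequence.

*Proof:* See Appendix E.

*1) Theorem 2.* Inequality (4) follows from (5) and Lemma 1. Its sharpness is Lemma 4.

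*2) Theorem 3.* Take non-increasing weights in $(0,1]$, and set $\Delta_k=\Delta_{c_k}(x^k)$ and $a_k=\mathbb E\Delta_k$. Updates do not increase $F$, and $f-f^\star\le M^2$ on $\mathcal X$. Hence Lemma 3(ii)–(iii) give $\Delta_k\le2M^4$ for all $k$. The minimum in Lemma 2 is therefore at least $\Delta_k^2/(4M^8)$. With $\kappa_1=p\kappa/(4M^8)$, equation (5) yields

$$\mathbb E\,\Delta_{c_k}(x^{k+1})\le a_k-\kappa_1c_k\,\mathbb E\Delta_k^2\le a_k-\kappa_1c_ka_k^2.\tag{6}$$

For constant $c$, this gives $1/a_{k+1}\ge1/a_k+\kappa_1c$ whenever $a_{k+1}>0$. Thus $a_k\le1/(\kappa_1ck)$. Under strong convexity, $\Delta_k\ge\frac\mu2\|x^k-x_c\|^2$, so the minimum in Lemma 2 is at least $\mu\Delta_k/(2M^4)$. Thus $a_k\le2M^4\exp(-p\kappa\mu ck/(2M^4))$. Lemma 3(i) now gives part (i).

For part (ii), combine (6), Lemma 3(i)–(ii) and the inequality $2-c'/c\le c/c'$ to obtain

$$a_{k+1}\le\frac{c_k}{c_{k+1}}\big(a_k-\kappa_1c_ka_k^2\big)+2M(c_k-c_{k+1}).$$

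Put $r_k=a_k/c_k$. Since $c_k^2/c_{k+1}^2=1+\frac1{k+1}$ and $c_k/c_{k+1}-1\le\frac1{2(k+1)}$,

$$r_{k+1}\le r_k+\frac{r_k+M-\kappa_1r_k^2}{k+1}.$$

Let $\bar r$ be the positive root of the numerator. If $r_k\ge\bar r$, then $r_{k+1}\le r_k$. Otherwise $r_{k+1}\le2\bar r+M$. Hence $r_k\le\max\{2M^4,2\bar r+M\}$, and Lemma 3(i) gives part (ii).

Part (iii) is Lemma 5(ii) with $\eta=1/(2\sqrt K)$.

*3) Theorem 1.* The bound $C/\sqrt K$ follows from Theorem 3(ii). With a constant logarithmic weight $c$, inequality (4) and Lemma 3 bound the expected error on $\mathcal P(M)$ by $4M^4(1-q)^K+2Mc$. Letting $c\downarrow0$ gives the other upper bound.

For the lower bound, apply Lemma 5(i) with $\eta=1/(2\sqrt K)$. The two expected errors sum to at least $(1-q)^K/(8\sqrt K)$, so one of them is at least half of this.

*4) Theorem 4.* Suppose $q=0$ and $\sum_kc_k<\infty$. Lemma 5(ii) with $\eta=\min\{\frac12,1/\sum_kc_k\}$ gives a problem on which $f(x^K)-f^\star\ge\eta/4$ for all $K\ge1$.

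Conversely, fix a problem, and let $\bar s$ bound all $-g_i^j$ on $\mathcal X$. Define

$$B(x)=\sum_{i,j}\log\frac{\bar s}{-g_i^j(x_i)}\ge0,\qquad W_k=f(x^k)+c_kB(x^k)-f^\star .$$

The function $f+cB$ differs from $F$ by a constant. Hence $W_k$ is non-increasing and has a limit $W\ge0$. Strictly feasible points are dense in $\mathcal X$ by Assumption 1(b), so $\min_{\mathcal X}(f+cB)\to f^\star$ as $c\downarrow0$. It follows that $\Delta_k\to W$.

The decreases in (5) sum to at most $W_0$. By (6) and Lemma 1, both $\sum_kc_k\Delta_k^2$ and $\sum_kq\Delta_k$ have finite expectation. If $\sum_kc_k=\infty$ or $q>0$, this forces $W=0$ almost surely. Since $0\le f(x^k)-f^\star\le W_k$, the proof is complete. ∎

## V. Network Examples

We evaluate $q$ for the voting rule of [1]. On a graph of diameter at most two, this rule selects a single uniformly random node.

**Example I (One resource).** For $m=1$, the fast graphs are exactly those of diameter at most two. The cycles of length four and five have $q=\frac12$ and $q=\frac15$. The cycle of length six needs $\Theta(\epsilon^{-2})$ iterations.

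**Example II (Adding a resource).** The Petersen graph has $q=\frac1{10}$ for $m=1$. Its closed neighborhoods contain at most 40 of the 120 triples of nodes, so $q=0$ for $m=2$. In contrast, a star with $n\ge3$ has $q=1/n$ for every $m$.

**Example III (Degree needed for fast convergence).** Let $d_{\max}$ be the maximum degree. Counting ordered $(m+1)$-tuples shows that $q>0$ requires $n(d_{\max}+1)^{m+1}\ge n^{m+1}$, that is,

$$d_{\max}+1\ge n^{m/(m+1)}.$$

The classical polarity graphs attain this order. Their nodes are the one-dimensional subspaces of $\mathbb F_r^{m+2}$, for a prime power $r$, and distinct orthogonal subspaces are adjacent. Any $m+1$ vectors have a common non-zero orthogonal vector, so $q>0$. Moreover, $n\ge r^{m+1}$ and $d_{\max}\le2r^m$.

## VI. Conclusion

The cost of the barrier in DRRA is decided by whether the closed neighborhoods cover all sets of $m+1$ nodes. If they do, no barrier is needed, and convergence is linear with worst-case factor $1-q$. If they do not, the complexity is $\Theta(\epsilon^{-2})$, and the logarithmic barrier is optimal in order among barriers prescribed in advance and applied to all local constraints. We have not optimized the dependence of $C$ on $n$ and $M$, and we do not claim that the strongly convex bound is tight.

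## Appendix

### A. Proof of Lemma 1

We use two classical facts.

- *Helly's theorem:* a finite family of convex sets in $\mathbb R^m$ has a common point if every subfamily of at most $m+1$ sets does [10, Theorem 21.6].
- A closed convex program with a non-empty bounded optimal set has no duality gap [10, Theorem 30.4].

Assume $q>0$, since otherwise there is nothing to prove. For $\lambda\in\Lambda$, let

$$h_j(\lambda)=F_j(x_j)+\lambda^Ty_j-\inf_{x_j'}\big\{F_j(x_j')+\lambda^TA_jx_j'\big\}.$$

This is a supremum of affine functions, hence convex, and it may equal $+\infty$. Taking $x_j'=x_j$ gives $h_j(\lambda)\ge\lambda^T(y_j-A_jx_j)\ge0$. Since (2) has no duality gap,

$$R(S)=\inf_{\lambda\in\Lambda}\sum_{j\in S}h_j(\lambda).\tag{7}$$

Fix $\epsilon>0$, and choose $\lambda_i\in\Lambda$ with $\sum_{j\in\bar{\mathcal N}_i}h_j(\lambda_i)\le R(\bar{\mathcal N}_i)+\epsilon$. Define the convex sets

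$$\mathcal C_j=\Big\{\lambda\in\Lambda:\ h_j(\lambda)\le\frac1q\sum_{i:\,j\in\bar{\mathcal N}_i}p_ih_j(\lambda_i)\Big\}.$$

Let $J\subseteq\mathcal V$ with $1\le|J|\le m+1$. Put $I=\{i:J\subseteq\bar{\mathcal N}_i\}$, $q_J=\sum_{i\in I}p_i\ge q$, and $\lambda_J=q_J^{-1}\sum_{i\in I}p_i\lambda_i\in\Lambda$. For $j\in J$, convexity and non-negativity of $h_j$ give

$$h_j(\lambda_J)\le\frac1{q_J}\sum_{i\in I}p_ih_j(\lambda_i)\le\frac1q\sum_{i:\,j\in\bar{\mathcal N}_i}p_ih_j(\lambda_i).$$

Thus $\lambda_J\in\bigcap_{j\in J}\mathcal C_j$. By Helly's theorem, some $\lambda$ lies in every $\mathcal C_j$. By (7),

$$qR(\mathcal V)\le q\sum_jh_j(\lambda)\le\sum_ip_i\sum_{j\in\bar{\mathcal N}_i}h_j(\lambda_i)\le\sum_ip_i\big(R(\bar{\mathcal N}_i)+\epsilon\big).$$

Let $\epsilon\downarrow0$. ∎

### B. Proof of Lemma 2

*1) Preliminary lemma.* We need a quantitative form of the reachability property in [2, Lemma 1] that also allows inequality rows. Write $Ax=\sum_iA_ix_i$.

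**Lemma 6.** There is $\Gamma\ge1$, depending only on $n$ and $M$, with the following property. For every state $(x,y)$ and every $x'\in\mathcal X$, we can write $x'-x=\sum_iv^i$, where $v^i$ vanishes outside $\bar{\mathcal N}_i$ and $\|v^i\|\le\Gamma\|x'-x\|$. Moreover, $x+tv^i$ satisfies the coupling constraint of (2) for $S=\bar{\mathcal N}_i$ and all $t\in[0,1]$.

*Proof:* The unused resources $\xi_i=y_i-A_ix_i\succeq0$ sum to $b-Ax$. Split $b-Ax'$ into vectors $\xi_i'\succeq0$, using in each row the proportions of the $\xi_i$, or equal parts if these all vanish. Then $\|\xi_i'-\xi_i\|\le\|A(x'-x)\|$. The vectors

$$e_i=A_i(x_i'-x_i)+\xi_i'-\xi_i$$

sum to zero.

Take a rooted spanning tree of $\mathcal G$. Let $\bar e_i$ be the sum of the $e_j$ over the subtree of $i$, so that $\bar e_i=0$ at the root. Define

$$v^i_i=x_i'-x_i+A_i^\dagger(\bar e_i-e_i),\qquad v^i_j=-A_j^\dagger\bar e_i\ \text{ if $j$ is the parent of $i$},$$

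and let the other blocks vanish. The norm bound follows from the bounds on $A_i$ and $A_i^\dagger$. Since $\bar e_j-e_j$ is the sum of $\bar e_i$ over the children of $j$, we have $\sum_iv^i=x'-x$.

Finally, $A_jA_j^\dagger=I$ gives $Av^i=\xi_i-\xi_i'$. The unused resource of $\bar{\mathcal N}_i$ at $x+tv^i$ is therefore $\sum_{j\in\bar{\mathcal N}_i\setminus\{i\}}\xi_j+(1-t)\xi_i+t\xi_i'\succeq0$. ∎

*2) Main part of the proof.* Index all local constraints as $g_j(x)\le0$. Put

$$\delta=\min_j(-g_j(x)),\qquad\omega=\min\{\delta,c\},\qquad H=7nM^3\Gamma^2.$$

Let $x'\in\mathcal X$ and $d=\|x'-x\|\le M$, and take $v^i$ from Lemma 6. Suppose $0\le t\le1$ and $tHd\le\omega$.

The segment from $x$ to $x+tv^i$ satisfies the coupling constraint of (1). While it remains in $\mathcal X$, each $g_j$ changes by at most $tM\Gamma d\le\omega/2$. By continuity, the whole segment lies in $\mathcal X$ and has $-g_j\ge\omega/2$. On this segment,

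$$\|\nabla^2F\|\le M+cM\Big(\frac{4M^2}{\omega^2}+\frac{2M}\omega\Big)\le\frac{7M^3c}{\omega^2},$$

because $\omega\le c\le1$. We have $R(\bar{\mathcal N}_i)\ge F(x)-F(x+tv^i)$. Summing Taylor's bound over $i$ gives

$$\sum_iR(\bar{\mathcal N}_i)\ge t\,\nabla F(x)^T(x-x')-\frac{Hcd^2}{2\omega^2}\,t^2.\tag{8}$$

Let $\gamma=1/(4M^3)$. We distinguish two cases.

*Case $\delta\le\gamma c$.* Here $\omega=\delta$. Take $x'=\hat x$. By convexity of $f$ and the $g_j$,

$$\nabla F(x)^T(x-\hat x)\ge f(x)-f(\hat x)+c\sum_j\Big(\frac{g_j(\hat x)}{g_j(x)}-1\Big)\ge\frac c{M\delta}-2M^2\ge\frac c{2M\delta}.$$

The step $t=\delta/(2HM^3)$ is admissible, and (8) gives $\sum_iR(\bar{\mathcal N}_i)\ge c/(8HM^4)$.

*Case $\delta>\gamma c$.* Here $\omega\ge\gamma c$. Take $x'=x_c$, so that $\nabla F(x)^T(x-x')\ge\Delta$. The step

$$t=\min\Big\{1,\ \frac{\gamma c}{Hd},\ \frac{\gamma^2c\Delta}{Hd^2}\Big\}$$

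is admissible, and (8) gives

$$\sum_iR(\bar{\mathcal N}_i)\ge\frac{t\Delta}2\ge\frac{\gamma^2c}{2H}\min\Big\{\Delta,\frac\Delta d,\frac{\Delta^2}{d^2}\Big\}.$$

Since $\Delta/d\ge\min\{1,\Delta^2/d^2\}$, the lemma holds in both cases with $\kappa=\gamma^2/(2H)$. ∎

### C. Proof of Lemma 3

(i) Let $x'$ be the midpoint of $x$ and a solution of (1). Then $-g_j(x')\ge-g_j(x)/2$ for every local constraint. Hence

$$F^\star\le F(x')\le F(x)-\tfrac12\big(f(x)-f^\star\big)+Mc\log2 .$$

(ii) The objective with weight $c'$ is $\frac{c'}cF+(1-\frac{c'}c)f$, where $F$ has weight $c$. Its minimum is at least $\frac{c'}cF^\star+(1-\frac{c'}c)f^\star$.

(iii) By convexity, $\Delta_c(\hat x)\le M\|\nabla F(\hat x)\|\le M(M+cM^3)\le2M^4$. ∎

### D. Proof of Lemma 4

Both lower bounds use a *production chain*. List all elements of $T$ as $t_0,\dots,t_m$, with repetitions if necessary. Node $t_\ell$ owns a production level $z_\ell$, where $z_0\in[0,1]$ and $z_1,\dots,z_m$ are free. Every node $i$ owns stocks $s_{i1},\dots,s_{im}\in[0,1]$. For a parameter $\rho>0$, the coupling constraints are

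$$z_\ell-z_{\ell-1}+\rho\sum_{i\in\mathcal V}s_{i\ell}=\frac{\rho n}2,\qquad\ell=1,\dots,m.\tag{9}$$

A condition $a\in[0,1]$ always stands for the two constraints $-a\le0$ and $a-1\le0$. All variables equal $\frac12$ at $\hat x$, and $y_i^0=A_i\hat x_i$.

The feasible set is compact, and each $A_i$ contains the block $\rho I$. Thus Assumption 1 holds for any linear cost. An update of $S$ minimizes $F$ subject to (9), with the variables of all other nodes frozen.

For Lemma 4, take the cost $-z_0$. Let $\varphi(z)=-z+\beta(z)+\beta(1-z)$, or $\varphi(z)=-z$ on $[0,1]$ if there is no barrier. The stock terms of $F$ are minimized at $\frac12$, and $z_1,\dots,z_m$ are free. Hence

$$F(x)-F^\star\ge\varphi(z_0)-\min\varphi,$$

with equality at $\hat x$. The value at $\hat x$ is positive because $\varphi'(\frac12)=-1$.

An update of $S\not\supseteq T$ leaves some $z_\ell$ unchanged. Adding the first $\ell$ rows of (9) shows that $z_0$ moves by at most $\rho nm$. In each iteration, and in the initialization, at most one updated set contains $t_0$. Thus every avoiding sequence gives $|z_0^k-\frac12|\le(k+1)\rho nm$.

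This event has probability $(1-q)^k$. Also, $0<F(x^0)-F^\star\le\varphi(\frac12)-\min\varphi$ for small $\rho$. Letting $\rho\downarrow0$ and using the continuity of $\varphi$ proves the lemma. ∎

### E. Proof of Lemma 5

The instances reward a change of production at a small rate $\eta$. An auxiliary variable hides this reward unless the barrier lets the iterates come within distance $\eta$ of the boundary. If the barrier does so, the stocks can relay only $O(\eta^2)$ per iteration, on average over their unit cost $\theta$.

*1) The instances.* Take the chain with $\rho=1/(8nm)$. Give $t_0$ one more variable $w$, with starting value $\frac14$. Write $u=1-z_0$ in $P^+$ and $u=z_0$ in $P^-$. Both problems read

$$
\begin{aligned}
\text{minimize}\quad&\eta u+3w+\theta\sum_{i,\ell}s_{i\ell}\\
\text{subject to}\quad&(9)\ \text{ and }\ s_{i\ell},\ u,\ 2w,\ w+\eta u\in[0,1].
\end{aligned}
$$

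The optimal value is $0$, and $f\ge\eta u$ on the feasible set.

There are $2(nm+3)$ local constraints, each with starting slack at least $\frac14$. Every variable ranges over an interval of length at most $\frac98$, and all coefficients have modulus at most $3$. Moreover, $\|A_i\|\le3$ and $\|A_i^\dagger\|\le1/\rho$. Hence both problems belong to $\mathcal P(8nm)$.

*2) Optimality conditions.* For the current barrier $\beta$, put $\psi(s)=\beta'(1-s)-\beta'(s)$. This is a strictly decreasing bijection from $(0,1)$ onto $\mathbb R$, with $\psi(\frac12)=0$. Let $\sigma$ be its inverse. Set $\chi=1$ if $\sigma(1)<\eta$, and $\chi=0$ otherwise.

After an update of $S$, there are multipliers $\pi_1,\dots,\pi_m$ for (9). Stationarity in the stocks and in $z_1,\dots,z_m$ gives

$$
\begin{aligned}
s_{i\ell}&=\sigma(\theta-\rho\pi_\ell)&&\text{for }i\in S,\\
\pi_\ell&=\pi_{\ell+1}&&\text{if }1\le\ell<m\text{ and }t_\ell\in S,\\
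\pi_m&=0&&\text{if }t_m\in S.
\end{aligned}\tag{10}
$$

If $t_0\in S$, stationarity in $w$ and $z_0$ gives, in $P^\pm$,

$$2\psi(2w)+\psi(w+\eta u)=3,\qquad\pm\pi_1=\eta\big(1-\psi(w+\eta u)\big)-\psi(u).$$

We claim that in this case

$$u\le\tfrac12\quad\Longrightarrow\quad\pm\pi_1\le\eta\chi.\tag{11}$$

Indeed, $u\le\frac12$ gives $\psi(u)\ge0$. If $\psi(w+\eta u)\ge1$, then $\pm\pi_1\le0$. Otherwise $\psi(2w)>1$, so $2w<\sigma(1)<w+\eta u$. This forces $w<\eta u$, and therefore

$$\sigma(1)<w+\eta u<2\eta u\le\eta\le\tfrac12 .$$

Thus $\chi=1$ and $\psi(w+\eta u)>0$, which proves (11).

*3) Comparison of the two runs.* Run $P^+$ and $P^-$ with the same barriers and update sets, and mark their variables by superscripts. In the spirit of the $\ell_1$ comparison for conservative order-preserving maps [11], define

$$D=z_0^+-z_0^-+\rho\sum_{i,\ell}\big(s_{i\ell}^--s_{i\ell}^+\big)_+ .$$

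Since $z_0^+-z_0^-=1-u^+-u^-$, we have $u^++u^-\ge1-D$. Also define

$$\tau(\theta)=\sigma(\theta-\rho\eta\chi)-\sigma(\theta+\rho\eta\chi)\ge0 .$$

We claim that an update of $S\not\supseteq T$ satisfies

$$D^{\rm new}\le D\ \ \text{if }t_0\notin S,\qquad D^{\rm new}\le\max\Big\{\frac58,\ D+\frac{\tau(\theta)}8\Big\}\ \ \text{if }t_0\in S.\tag{12}$$

To prove this, partition $\{1,\dots,m\}$ into intervals by cutting between $\ell$ and $\ell+1$ whenever $t_\ell\notin S$. Consider one interval $I=\{a,\dots,a'\}$. By (10), the new stocks indexed by $S\times I$ have a common value in each run. Adding the rows of (9) in $I$ shows that the update conserves

$$z_{a'}-z_{a-1}+\rho\sum_{S\times I}s_{i\ell}.\tag{13}$$

Call $I$ a *source* if $a=1$ and $t_0\in S$, and a *sink* if $a'=m$ and $t_m\in S$. No interval is both, because $T\not\subseteq S$.

- *If $I$ is a sink,* its new stocks equal $\sigma(\theta)$ in both runs. Their contribution to $D$ drops to zero.
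- *If $I$ is neither,* then $z_{a-1}$ and $z_{a'}$ are frozen. By (13), $\sum_{S\times I}(s_{i\ell}^--s_{i\ell}^+)$ is conserved. Its terms become equal, so the sum of their positive parts cannot increase.
- *If $I$ is a source,* then $z_{a'}$ is frozen. By (13), the quantity $z_0^+-z_0^-+\rho\sum_{S\times I}(s_{i\ell}^--s_{i\ell}^+)$ is conserved. Before the update, it is at most the contribution of $z_0$ and these stocks to $D$. Afterwards, that contribution exceeds it by $\rho|S||I|(s^+-s^-)_+$, where $s^\pm$ are the new common stocks.

If $t_0\notin S$, there is no source and $z_0$ is frozen, so $D^{\rm new}\le D$.

If $t_0\in S$, then $D^{\rm new}\le D+\frac18(s^+-s^-)_+$. When both new values $u^\pm$ are at most $\frac12$, (10) and (11) give $s^+-s^-\le\tau(\theta)$. Otherwise the new values satisfy $z_0^+-z_0^-<\frac12$, so $D^{\rm new}\le\frac12+\rho nm=\frac58$. This proves (12).

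The sets updated in one iteration are disjoint. They can be processed one at a time, and at most one contains $t_0$. Let $\sigma_k$ and $\tau_k$ correspond to $\beta_k$. Initially $D\le\frac58$, and the initialization uses $\beta_0$ once more. For an avoiding sequence, after $K$ iterations we therefore have

$$D\le\frac58+\frac14\sum_{k<K}\tau_k(\theta).\tag{14}$$

*4) Proof of (i).* Put $h=\rho\eta\chi$. Since $\sigma$ is positive and decreasing,

$$\int_2^3\tau(\theta)\,d\theta=\int_{2-h}^{2+h}\sigma-\int_{3-h}^{3+h}\sigma\le2\rho\eta\chi\,\sigma(1)\le\frac{\eta^2}4 .$$

Hence some $\theta\in[2,3]$ satisfies $\sum_{k<K}\tau_k(\theta)\le\eta^2K/4\le\frac14$. This choice does not depend on the update sets. By (14), $D\le\frac34$, so $u^++u^-\ge\frac14$. The two objective values therefore sum to at least $\eta/4$.

*5) Proof of (ii).* Take $\theta=2$. Replace the run on $P^-$ by a fictitious one in which $z_0^-=u^-=0$, $\pi^-=0$, and all stocks equal $\sigma_k(2)$ while $\beta_k$ is in use.

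These values do not change during an update. They therefore satisfy (10), (11) and the conservation laws, which are all that the proof of (12) uses. Since the weights are non-increasing, so is $\sigma_k(2)$. Hence $D$ cannot increase when the weight changes. Initially $D\le\frac12+\frac18$, so (14) remains valid.

For the logarithmic barrier, $\psi(s)=c/s-c/(1-s)$. Thus $\sigma(1)<c$ and $|\psi'(s)|\ge c/s^2\ge\psi(s)/s$. It follows that $|\sigma'(a)|\le\sigma(a)/a\le\sigma(1)$ for $a\ge1$. Therefore

$$\tau_k(2)\le\frac\eta4\min\{\eta,c_k\}.$$

By the hypothesis and (14), $D\le\frac34$. Hence $u^+\ge\frac14$ and $f(x^K)\ge\eta/4$. ∎

## References

[1] X. Wu, S. Magnússon, and M. Johansson, "A new family of feasible methods for distributed resource allocation," arXiv:2103.15207, 2021.

[2] X. Wu, S. Magnússon, and M. Johansson, "Distributed safe resource allocation using barrier functions," *Automatica*, vol. 153, 2023. arXiv:2207.06009.

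[3] I. Necoara, Yu. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," arXiv:1504.06340, 2015.

[4] I. Necoara and A. Patrascu, "A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints," arXiv:1302.3074, 2013.

[5] R. Hemmecke, S. Onn, and R. Weismantel, "A polynomial oracle-time algorithm for convex integer minimization," arXiv:0710.3003, 2007.

[6] P. J. Madden, "Efficient sequences of non-monetary exchange," *Review of Economic Studies*, vol. 42, 1975.

[7] D. A. Graham, L. P. Jennergren, D. W. Peterson, and E. R. Weintraub, "Trader-commodity parity theorems," *Journal of Economic Theory*, vol. 12, 1976.

[8] S. M. Goldman and R. M. Starr, "Pairwise, t-wise, and Pareto optimalities," *Econometrica*, vol. 50, no. 3, pp. 593–606, 1982.

[9] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, and K. H. Johansson, "Achieving violation-free distributed optimization under coupling constraints," arXiv:2404.07609, 2024.

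[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, 1980.
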